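# Delayed Averaging at Any Delay: Tight Convergence Rates and the Stability Threshold of DaSGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** DaSGD hides communication by letting each worker mix its model with a global average that is $d$ steps old. Its original guarantee covers delays of at most one averaging period and does not improve with the number of workers. Under the same assumptions on the objective and the noise, we prove a bound with linear speedup for every delay. We also prove matching lower bounds, which hold under explicit conditions and against every constant learning rate. With a fixed mixing weight, the cost of a long delay is cubic, and the rate $O(1/\sqrt T)$ after $T$ steps survives only up to $d=T^{1/6}$. Adapting the weight to the delay raises this limit to $T^{1/2}$. The cause is an oscillation that appears even without noise. For long delays we find the learning rate at which it begins, including the constant $2\pi^2$.

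## I. Introduction

In synchronous data-parallel training, workers are idle while their models are averaged. Zhou et al. [1] proposed DaSGD to remove this idle time. An average of the $M$ local models is launched every $\tau$ steps and arrives $d$ steps later. Each worker then keeps a fraction $\xi$ of its current model and takes the rest from the stale average.

The main theorem of [1] states a rate $O(1/\sqrt K)$ after $K$ rounds on smooth non-convex objectives. Its variance term does not decrease with $M$, and its learning-rate condition involves the round index. It also assumes $d\le\tau$, which excludes pipelines with several averages in flight. Other analyses of overlapped training obtain linear speedup [8], [9], but they are upper bounds and do not tell us what a delay really costs.

This paper determines that cost. The contributions are as follows.

- We prove a convergence bound for every delay, with linear speedup, under the noise model of [1] (Theorem 1).
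- We show that every term of the bound is attained, and we find the worst-case error of optimally tuned DaSGD up to universal constants (Theorem 2). The result includes the range $d\le\tau$ and the multiplicative part of the noise.
- We find the asymptotically exact learning rate at which long delays make DaSGD fail (Theorem 3).
- We derive a rule for $\xi$ that raises the tolerable delay from $T^{1/6}$ to $T^{1/2}$ (Corollary 2).

Section II reviews earlier work. Section III states the results, Section IV discusses their use and limits, and Section V concludes. The Appendix contains the proofs.

## II. Background and Related Work

### A. Stochastic Gradient Descent

Consider an $L$-smooth objective with initial gap $\Delta$ and gradient variance $\sigma^2$. After $T$ steps on $M$ workers, mini-batch SGD has mean squared gradient $O(L\Delta/T+\sqrt{L\Delta\sigma^2/(MT)})$ [2]. No algorithm improves the statistical term [3].

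### B. Communication Efficient SGD Algorithms

*1) Local SGD.* Periodic averaging with learning rate $\eta$ adds a drift term of order $\eta^2L^2\sigma^2\tau$ [4], [5], [6]. Glasgow, Yuan and Ma [7] proved matching lower bounds for convex objectives without delay.

*2) Overlapped averaging.* The closest analysis is that of Overlap-Local-SGD [8], which pulls the workers toward an average that is one period old. It gives linear speedup, with the gradient measured at an auxiliary sequence. LOSCAR-SGD [9] uses a corrected merge with one message in flight, and assumes bounded second moments of the gradients. Streaming DiLoCo [10] uses a convex-combination merge in language model training.

For $d\le\tau$, our upper bound has the same form as those of [5], [8]. In that range the main addition is the matching lower bound.

*3) Long delays.* Delayed gradient averaging [11] and stochastic gradient push [12] allow longer delays, with different update rules and without matching lower bounds. For SGD with stale gradients, the delay adds a term $O(L\Delta d/T)$ [13]. We show that stale models behave differently. We know of no earlier tight rate or sharp stability threshold for delayed model averaging.

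### C. Proof Techniques

The upper bound uses a virtual sequence, as in [4], [8], [13], and the small-gain idea from control theory [14]. The view of a long delay as a spatially extended system comes from nonlinear dynamics [15]. Several lower bounds follow Drori and Shamir [16] in moving along fresh coordinates and then interpolating a function through the resulting trajectory. We use the extension theorem of [17] for this purpose.

## III. DaSGD

### A. Update Flow

Fix integers $\tau\ge1$ and $d\ge0$, and write $d=q\tau+s$ with $0\le s<\tau$. Let $0\le\xi<1$, with $\xi>0$ if $q\ge1$. Put

$$\alpha=1-\xi,\qquad \tau_1=\tau-s+\xi s,\qquad \tau_2=\tau-s+\xi^2s .$$

Three quantities govern the algorithm:

$$h=\frac{\tau}{\alpha},\qquad n=1+\alpha q,\qquad H=\frac{\tau_1\alpha q^2}{\xi}\quad(H=0\text{ if }q=0).$$

All workers receive the same stale average, so merging damps their differences in about $h$ steps, whatever the delay. The averages in flight slow the common motion by the factor $n$. They also form a ring along which disturbances circulate, and $H$ measures how strongly this ring amplifies them.

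The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. For $\xi\ge1/4$ we have $\tau_1\asymp\tau_2\asymp\tau$ and $h+H\asymp hn^2$.

### B. Convergence Analysis

*1) Update rule.* Worker $m$ computes $\tilde x^{(m)}_{k+1}=x_k^{(m)}-\eta g(x_k^{(m)})$ and sets

$$x_{k+1}^{(m)}=\begin{cases}\xi\tilde x_{k+1}^{(m)}+\dfrac{1-\xi}{M}\displaystyle\sum_{j=1}^M\tilde x^{(j)}_{k+1-d},&(k+1-d)\bmod\tau=0,\\[2mm] \tilde x_{k+1}^{(m)},&\text{otherwise.}\end{cases}\tag{1}$$

This is the rule of [1]. We initialize $x_0^{(m)}=x_0$, and $\tilde x_k^{(m)}=x_0$ for $k\le0$. A run has $K$ rounds and $T=K\tau$ steps. As in [1], the error is measured at the averaged model after each merge:

$$\mu_r=\frac1M\sum_{m=1}^Mx^{(m)}_{r\tau+s},\qquad \mathcal E=\frac1K\sum_{r=0}^{K-1}\mathbb E\|\nabla F(\mu_r)\|^2 .$$

*2) Assumptions.* We keep the assumptions of [1], except for the bound on the delay.

- Smoothness: $\nabla F$ is $L$-Lipschitz.
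- Finite gap: $F(x_0)-\inf F\le\Delta$.
- Unbiasedness: $\mathbb E\,g(x)=\nabla F(x)$.
- Variance: $\mathbb E\|g(x)-\nabla F(x)\|^2\le\beta\|\nabla F(x)\|^2+\sigma^2$.
- Independence: every call to $g$ uses a fresh independent sample.

Let $\mathcal E^*(\eta)$ be the supremum of $\mathcal E$ over all such instances, in all dimensions.

*3) Convergence rate.*

**Theorem 1 (Convergence at every delay).** If

$$\eta L\Big(h+H+\sqrt{\beta h}+\frac{\beta}{nM}\Big)\le\frac1{30},\tag{2}$$

then for every $K\ge1$,

$$\mathcal E\le\frac{15\,n\Delta}{\eta\tau_1K}+\frac{15\,\eta L\sigma^2\tau_2}{nM\tau_1}+400\,\eta^2L^2\sigma^2h .\tag{3}$$

**Corollary 1.** If $\xi\ge1/4$, then $\inf_{\eta>0}\mathcal E^*(\eta)\lesssim\min\{L\Delta,\mathcal R\}$, where

$$\mathcal R=\sqrt{\frac{L\Delta\sigma^2}{MT}}+\Big(\frac{L\Delta\,\sigma\,n\sqrt h}{T}\Big)^{2/3}+\frac{L\Delta}{T}\Big(hn^3+n\sqrt{\beta h}+\frac\beta M\Big).$$

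**Theorem 2 (Matching lower bounds).** Let $\xi\ge1/4$ and $T\ge100hn$.

(a) For every $\eta$ satisfying (2), $\mathcal E^*(\eta)$ is at least a universal constant times the minimum of $L\Delta$ and the right side of (3).

(b) There is a universal constant $n_0\ge2$ such that

$$\inf_{\eta>0}\mathcal E^*(\eta)\asymp\min\{L\Delta,\mathcal R\}$$

in each of the following cases:

1. $n\le n_0$, $M\ge2$ and $\sigma^2+\beta L\Delta\ge L\Delta\,h^2e^{-T/h}$;
2. $n>n_0$ and $T\ge h^2n^5\ln(hn)$.

The infimum in (b) includes learning rates that violate (2). Every delay $d\le\tau$ has $n\le n_0$.

Case 1 excludes only exponentially small noise. Some such condition is needed, since for $d=\sigma=\beta=0$ the algorithm is gradient descent for every $\xi$. The horizon in case 2 does not depend on $L,\Delta,\sigma,\beta$ or $M$.

The remainder stated in [1] has order $\eta^4$. Part (a) shows that once the variance term carries the factor $1/M$, a remainder of order $\eta^2$ is unavoidable.

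**Theorem 3 (Stability threshold).** For every $\epsilon\in(0,1)$ there are constants $n_\epsilon$ and $C_\epsilon$ with the following property. Suppose that $n\ge n_\epsilon$, that $\xi\in(0,1)$, and that the gradients are exact.

(a) If $\eta LH\le2\pi^2-\epsilon$, then $\mathcal E\le C_\epsilon\,n\Delta/(\eta\tau_1K)$ for every instance and every $K$.

(b) If $\eta LH\ge2\pi^2+\epsilon$, then there is an instance on $\mathbb R^2$ with $\liminf_{K\to\infty}\mathcal E>0$.

**Corollary 2 (Tolerable delay).** Fix $L,\Delta,\sigma>0$, $\beta$, $\tau$ and $M\ge2$. Let $d=\lfloor T^p\rfloor$ with $0\le p<1$.

(a) For fixed $\xi\in[1/4,1)$, we have $\inf_\eta\mathcal E^*(\eta)=O(T^{-1/2})$ if and only if $p\le1/6$.

(b) For $1-\xi=\tau/(2\tau+2d)$, the same rate holds if and only if $p\le1/2$.

## IV. Design Strategies and Discussion

### A. Reduce the Weight of the Average as the Delay Grows

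The choice $1-\xi=\tau/(2\tau+2d)$ gives $h=2(\tau+d)$ and $n\le3/2$. It replaces the cubic term of $\mathcal R$ by a linear one. Every choice of $\xi$ has $hn=h+q\tau\ge(\tau+d)/2$, so this rule minimizes $\mathcal R$ up to a constant. For $\beta=0$ and $\sigma^2\asymp L\Delta$, it keeps linear speedup while $\tau+d\lesssim\sqrt{T/M^3}$.

### B. Keep the Learning Rate Below the Threshold

As $(1-\xi)q\to\infty$, the critical learning rate is

$$(1+o(1))\,\frac{2\pi^2\,\xi}{L\tau_1(1-\xi)q^2}.$$

The failure above this value needs no noise, so larger batches and more workers do not remove it from the worst case.

### C. Scope of the Lower Bounds

The lower bounds concern rule (1) with a constant learning rate. They are worst-case statements, and the hard instance may depend on the learning rate and the horizon. Theorem 2 assumes that $\xi$ is at least $1/4$, the baseline value in [1]. For large $n$, it does not settle the tuned rate at horizons shorter than $h^2n^5\ln(hn)$.

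## V. Conclusion

With a suitable learning rate, DaSGD converges with linear speedup at every fixed delay. Under the conditions of Theorem 2, its tuned worst-case error is $\min\{L\Delta,\mathcal R\}$ up to constants. For a fixed mixing weight, a long delay slows progress linearly and shrinks the stable learning rate quadratically. The resulting cubic cost is real, and it is removed by giving the stale average a weight of order $\tau/(\tau+d)$.

## Appendix: Convergence Analysis of DaSGD

### A. Notation

Write $x^m_{r,i}=x^{(m)}_{r\tau+i}$ for $0\le i<\tau$, and let $g^m_{r,i}$ be the stochastic gradient taken there. We call these points the *queries* of round $r$, and we call $\mu_r$ its *output*. Put $\omega_i=\xi$ for $i<s$ and $\omega_i=1$ for $i\ge s$. Then $\sum_i\omega_i=\tau_1$ and $\sum_i\omega_i^2=\tau_2$.

By induction, all iterates have finite second moments. The noises $g^m_{r,i}-\nabla F(x^m_{r,i})$ are martingale differences, so they are pairwise orthogonal in $L^2$.

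The symbol $o(1)$ refers to $n\to\infty$, uniformly in all other parameters. Note that $q\ge\alpha q=n-1$.

### B. Update Rule for the Averaged Model

Let $y^m_r=\tilde x^{(m)}_{r\tau}$ and $S^m_r=\sum_i\omega_ig^m_{r,i}$. Let $y_r$ and $S_r$ be their averages over $m$. Rule (1) gives

$$y^m_{r+1}=\xi y^m_r+\alpha y_{r-q}-\eta S^m_r,\qquad y^m_r=x_0\quad(r\le0).\tag{4}$$

Define a virtual sequence by $\hat y_0=x_0$ and $\hat y_{r+1}=\hat y_r-\frac\eta nS_r$. Define also

$$\Psi(z)=\sum_{j\ge0}\psi_jz^j=\frac1{1-\xi z-\alpha z^{q+1}}-\frac1{n(1-z)} .$$

Solving (4) gives

$$y_{r+1}-\hat y_{r+1}=-\eta\sum_{j=0}^r\psi_{r-j}S_j,\qquad y^m_{r+1}-y_{r+1}=-\eta\sum_{j=0}^r\xi^{r-j}(S^m_j-S_j).\tag{5}$$

If $q=0$, then $\Psi=0$. Otherwise the only zero of $1-\xi z-\alpha z^{q+1}$ in the closed unit disc is $z=1$, where the derivative is $-n$. Hence $\Psi$ has no pole in that disc. Put $\|\Psi\|=\max_{|z|=1}|\Psi(z)|$.

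### C. Proof of the Convergence Rate

**Lemma 1.** The following bounds hold.

(a) $\sum_j\psi_j^2\le H/(n\tau_1)$.

(b) $\tau_1\|\Psi\|\le5(h+H)$.

(c) $\tau_1\|\Psi\|\le(1+o(1))H/(2\pi^2)$.

*Proof.* Assume $q\ge1$. Factor $1-\xi z-\alpha z^{q+1}=(1-z)\Pi(z)$, where $\Pi(z)=1+\alpha\sum_{j=1}^qz^j$.

(a) Put $\psi_j=-1/n$ for $-q\le j<0$. The numbers $\psi_j+1/n$ are the coefficients of $1/((1-z)\Pi)$. Multiplying by $\Pi$ shows that

$$\psi_r+\alpha\sum_{j=1}^q\psi_{r-j}=0\qquad(r\ge0).$$

Define $t_r$ for $r\ge-q-1$ by $t_{-1}=0$ and $t_r-t_{r-1}=\psi_r$. For $r\ge0$ we get $\psi_r=-\alpha(t_{r-1}-t_{r-1-q})$, and so $t_r=\xi t_{r-1}+\alpha t_{r-1-q}$. The quantity $\Phi_r=t_r^2+\alpha\sum_{j=1}^qt_{r-j}^2$ therefore satisfies

$$\Phi_{r-1}-\Phi_r=\xi\alpha(t_{r-1}-t_{r-1-q})^2=\frac\xi\alpha\psi_r^2 .$$

Since $t_{-1-j}=j/n$ for $0\le j\le q$, telescoping gives

$$\sum_{r\ge0}\psi_r^2\le\frac\alpha\xi\Phi_{-1}\le\frac{\alpha^2q^3}{\xi n^2}\le\frac{\alpha q^2}{\xi n}.$$

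(b) Let $z=e^{\mathrm i\varphi}$ with $|\varphi|\le\pi$. We have $|1-\xi z|^2=\alpha^2+\xi|1-z|^2$ and $|1-\xi z|\le\alpha+\xi|1-z|$. Hence

$$|1-\xi z-\alpha z^{q+1}|\ge|1-\xi z|-\alpha\ge\frac{\xi|1-z|^2}{2\alpha+\xi|1-z|}.$$

Also $\Psi=(n-\Pi)/(n(1-z)\Pi)$ and $|n-\Pi|\le\alpha q^2|1-z|$. These facts give two bounds:

$$|\Psi(z)|\le\frac{2\alpha}{\xi|1-z|^2}+\frac2{|1-z|},\qquad|\Psi(z)|\le\frac q{|\Pi(z)|}.\tag{6}$$

If $|\varphi|\le1/q$, then $\operatorname{Re}\Pi\ge1$, and so $|\Psi|\le q$. Otherwise $|1-z|\ge0.95/q$, and so $|\Psi|\le3\alpha q^2/\xi+3q$. Now use $2q\le\alpha q^2+1/\alpha$.

(c) Fix $\varphi_0\in(0,2\pi)$. For $|\varphi|\le\varphi_0/q$, summing the geometric series gives

$$|\Pi|\ge\alpha q\,\frac{\sin(\varphi_0/2)}{\varphi_0/2}-1 .$$

This is at least $1$ for large $n$, so $|\Psi|\le q=o(\alpha q^2)$ there. For the other values of $\varphi$, the first bound in (6) gives $|\Psi|\le(2+o(1))\alpha q^2/(\xi\varphi_0^2)$. Let $\varphi_0\uparrow2\pi$. ∎

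For a random array $a=(a^m_{r,i})$, define the seminorm

$$\|a\|_*^2=\frac1{KM\tau_1}\sum_{r<K}\sum_{i,m}\omega_i\,\mathbb E\|a^m_{r,i}\|^2 .$$

An array that lacks an index is treated as constant in that index. Put

$$\Gamma=\|\nabla F(x^m_{r,i})\|_*,\qquad V^2=\sigma^2+\beta\Gamma^2,\qquad W^2=\frac{\tau_2\sigma^2+\tau_1\beta\Gamma^2}M .$$

**Lemma 2.** Both $\|x^m_{r,i}-\hat y_r\|_*$ and $\|\mu_r-\hat y_r\|_*$ are at most

$$X:=\eta\Big[(\tau_1\|\Psi\|+3h)\Gamma+\sqrt{H/(n\tau_1)}\,W+3\sqrt h\,V\Big].$$

*Proof.* Split each sum of stochastic gradients into a gradient part and a noise part. By Cauchy–Schwarz, the gradient parts of $S^m_r$ and $S_r$ have seminorm at most $\tau_1\Gamma$. By orthogonality, their noise parts have seminorm at most $\sqrt MW\le\sqrt\tau V$ and $W$, respectively.

Let $r'=r$ if $i<s$, and $r'=r+1$ otherwise. Then

$$x^m_{r,i}-\hat y_r=(y_{r'}-\hat y_{r'})+(y^m_{r'}-y_{r'})+(x^m_{r,i}-y^m_{r'})+(\hat y_{r'}-\hat y_r).$$

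The first two differences vanish at index $0$. We may therefore bound their seminorms with $r'$ replaced by $r+1$.

For the first term use (5). Apply Parseval's identity pathwise to the gradient part, and apply orthogonality and Lemma 1(a) to the noise part. The resulting bound is $\eta(\|\Psi\|\tau_1\Gamma+\sqrt{H/(n\tau_1)}\,W)$.

For the second term use (5) again. Subtracting the mean over workers does not increase the seminorm. Since $\sum_j\xi^j=1/\alpha$ and $\sum_j\xi^{2j}\le1/\alpha$, the bound is $\eta(h\Gamma+\sqrt hV)$.

The third term equals $-\eta\sum_{j<i}g^m_{r,j}$ if $i<s$, and $\eta\sum_{j\ge i}g^m_{r,j}$ otherwise. In both sums $\omega_j=\omega_i$. Cauchy–Schwarz and orthogonality give the bound $\eta(\tau\Gamma+\sqrt\tau V)$.

The fourth term is $0$ or $-\eta S_r/n$, and obeys the same bound as the third. Adding the four bounds and using $\tau\le h$ proves the first claim.

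For the second claim, write

$$\mu_r-\hat y_r=(y_{r+1}-\hat y_{r+1})+\frac\eta M\sum_m\sum_{j\ge s}g^m_{r,j}-\frac\eta nS_r$$

and apply the same estimates. ∎

**Lemma 3.** For every $\eta>0$, we have $\sqrt{\mathcal E}\le\Gamma+2LX$ and

$$\Gamma^2\le L^2X^2+\frac{2n\Delta}{\eta\tau_1K}+\frac{2\eta L}{n\tau_1}\big(\tau_1^2\Gamma^2+W^2\big).$$

*Proof.* The first claim follows from Lemma 2 and smoothness. For the second, start from

$$F(\hat y_{r+1})\le F(\hat y_r)-\frac\eta n\langle\nabla F(\hat y_r),S_r\rangle+\frac{L\eta^2}{2n^2}\|S_r\|^2 .$$

The point $\hat y_r$ is determined before round $r$, so the noise drops out of the expected inner product. Summing over $r$ gives

$$2\langle\nabla F(\hat y_r),\nabla F(x^m_{r,i})\rangle_*\le\frac{2n\Delta}{\eta\tau_1K}+\frac{\eta L}{n\tau_1}\|S_r\|_*^2 .$$

The left side is at least $\Gamma^2-L^2X^2$, by the inequality $2\langle a,b\rangle\ge\|b\|^2-\|a-b\|^2$. Finally, $\|S_r\|_*\le\tau_1\Gamma+W$. ∎

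**Proof of Theorem 1.** Let $A_1,A_2,A_3$ be the three terms of (3) without their numerical factors. Condition (2) gives

$$\frac{\eta L}{n\tau_1}W^2\le A_2+\frac{\Gamma^2}{30},\qquad\eta^2L^2hV^2\le A_3+\frac{\Gamma^2}{900}.$$

Together with Lemma 1(b), these yield

$$L^2X^2\le3\Big[\frac{64\Gamma^2}{900}+\frac1{30}\Big(A_2+\frac{\Gamma^2}{30}\Big)+9A_3+\frac{9\Gamma^2}{900}\Big]\le\frac{\Gamma^2}4+\frac{A_2}{10}+27A_3 .$$

Lemma 3 now gives $(1-\frac14-\frac4{30})\Gamma^2\le2A_1+2.1A_2+27A_3$. Hence $\Gamma^2\le3.3A_1+3.5A_2+44A_3$, and

$$\mathcal E\le2\Gamma^2+8L^2X^2\le4\Gamma^2+0.8A_2+216A_3\le15A_1+15A_2+400A_3 .\qquad∎$$

**Proof of Corollary 1.** Let $\eta$ be the minimum of the largest value allowed by (2) and the two values

$$n\sqrt{\frac{M\Delta}{L\sigma^2T}},\qquad\Big(\frac{n\Delta}{L^2\sigma^2hT}\Big)^{1/3}.$$

Then (3) gives $\mathcal E\lesssim\mathcal R$. For the bound $L\Delta$, let $\eta\to0$. We have $\|\nabla F(x_0)\|^2\le2L\Delta$, and $\mathbb E\|\mu_r-x_0\|^2\to0$ uniformly over instances. ∎

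**Proof of Theorem 3(a).** Here $V=W=0$. Since $\tau_1\ge\xi\tau$, we have $h\le H/(n-1)^2$. Thus $\eta L\tau_1\le\eta Lh=o(1)$, and Lemma 1(c) gives

$$LX\le\Big(1-\frac\epsilon{2\pi^2}+o(1)\Big)\Gamma .$$

Substituting this into Lemma 3 proves the claim. ∎

### D. Proof of the Lower Bounds

**Lemma 4 (Interpolation).** Suppose that finitely many triples $(x_i,f_i,g_i)$ satisfy, for all $i,j$,

$$\|g_i-g_j\|\le\tfrac L7\|x_i-x_j\|,\qquad|f_i-f_j-\langle g_j,x_i-x_j\rangle|\le\tfrac L7\|x_i-x_j\|^2 .\tag{7}$$

Then some $L$-smooth $F$ satisfies $F(x_i)=f_i$, $\nabla F(x_i)=g_i$ and

$$\inf F\ge f_*:=\min_i\Big(f_i-\frac{\|g_i\|^2}{2L}\Big).$$

*Proof.* Theorem 3.4 of [17] states the following. Assume that, for all $i,j$,

$$f_i\le f_j+\tfrac12\langle g_i+g_j,x_i-x_j\rangle+\tfrac L4\|x_i-x_j\|^2-\tfrac1{4L}\|g_i-g_j\|^2 .$$

Let $U(x)=\min_i\{f_i+\langle g_i,x-x_i\rangle+\frac L2\|x-x_i\|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then $F=\operatorname{conv}(U+\frac L2\|\cdot\|^2)-\frac L2\|\cdot\|^2$ is $L$-smooth and interpolates the data.

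The hypothesis follows from (7), because $\frac17+\frac1{14}+\frac1{196}<\frac14$. The function $f_*+\frac L2\|\cdot\|^2$ is a convex minorant of $U+\frac L2\|\cdot\|^2$, so $F\ge f_*$. ∎

In Lemmas 5–7 we assume $\xi\ge1/4$ and $T\ge100hn$. The latter means $K\ge100(q+1/\alpha)$. Any $\lceil1/\alpha\rceil\tau\ge h$ consecutive steps contain $\lceil1/\alpha\rceil$ merges, and

$$\xi^{\lceil1/\alpha\rceil}\ge\tfrac14\big(\tfrac14\big)^{4/3}>\tfrac1{32}.\tag{8}$$

**Lemma 5.** Put $G^2=\frac15\min\{L\Delta,\,n\Delta/(\eta T)\}$ and $\hat\sigma^2=\sigma^2+\beta G^2$.

(a) For every $\eta>0$, $\mathcal E^*(\eta)\ge G^2$.

(b) If $\eta LT\ge64n$, then $\mathcal E^*(\eta)\gtrsim\dfrac{\eta L\hat\sigma^2}M\Big(\dfrac1n+\min\{1,\eta Lh\}\Big)$.

(c) If $\eta LT\ge64n$ and $M\ge64$, then $\mathcal E^*(\eta)\gtrsim\min\{L\Delta,\,\eta^2L^2\hat\sigma^2h\}$.

*Proof.* (a) Run the algorithm without noise on the function $-Gw$, starting from $w=0$. We call such a coordinate a *clock* of slope $G$ and length $\ell=\eta G\tau_1K/n$.

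Every affine sequence with increment $\ell/K$ solves the recursion in (4). Comparing initial values gives $r\ell/K\le y_r\le(r+q)\ell/K$ for $r\ge-q$. The steps within one round add at most $\eta G\tau\le4(q+1)\ell/K$. Hence every query and output of round $r$ satisfies

$$|w-r\ell/K|\le5(q+1)\ell/K\le\ell/20 .\tag{9}$$

Continue the function beyond $w=2\ell$ with second derivative $L$. The run is unchanged, and the gap is $2G\ell+G^2/(2L)\le\Delta/2$. This proves (a).

The clock also handles $\beta$. Append it as an extra coordinate to any $L$-smooth instance with gap at most $\Delta/2$ and noise variance $\hat\sigma^2$. Switch the noise off wherever $\|\nabla F\|<G$. The new instance satisfies our assumptions, and the noise is still on at every query. So for (b) and (c) it suffices to build instances with gap $\Delta/2$ and variance $\hat\sigma^2$.

(b) Take $F(v)=\frac L2v^2$, start at $0$, and use noise $\pm\hat\sigma$ with a fair sign. Let $\bar\varepsilon_k$ be the noise at step $k$, averaged over workers. By linearity and periodicity,

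$$\mu_r=-\eta\sum_{j=1}^{r\tau+s}c_j\,\bar\varepsilon_{r\tau+s-j},\qquad\mathbb E|F'(\mu_r)|^2=\frac{\eta^2L^2\hat\sigma^2}M\sum_{j=1}^{r\tau+s}c_j^2,$$

where the $c_j$ are deterministic and do not depend on $r$. We bound the last sum for $r\ge K/2$.

We always have $c_1\ge1/4$. If $\eta L\le1/2$, all $c_j$ are nonnegative, and (8) gives

$$c_j\ge(1-\eta L)^{j-1}/32\ge1/128\qquad\text{for }j\le\min\{h,1/(\eta L)\}.$$

So for every $\eta$ we have $\sum c_j^2\gtrsim\min\{h,1/(\eta L)\}$. This proves the second term of (b). It also proves the first term when $\eta Lh>1/2$.

Suppose now that $\eta Lh\le1/2$. Put $\gamma=\eta L\tau/(16n)$ and $J=\lceil1/\gamma\rceil\le K/2$. Then $\gamma q\le1/32$, and

$$\xi e^{-\eta L\tau}+\alpha e^{\gamma q}\le(\xi-2n\gamma)+(\alpha+2\alpha q\gamma)=1-2\gamma\le e^{-\gamma}.$$

By induction, the noiseless run started at $1$ has $y_r\le e^{-\gamma r}$ for all $r\ge-q$. Its output in round $J$ is at most $e^{-\gamma(J-q)}\le1/2$.

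One minus this run is the run started at $0$ with every noise value equal to $-L$. Therefore $\eta L\sum_{j\le J\tau+s}c_j\ge1/2$. This sum has at most $48n/(\eta L)$ terms, so Cauchy–Schwarz gives $\sum c_j^2\gtrsim1/(n\eta L)$. This proves the first term.

(c) Assume $\hat\sigma>0$, and put $\rho=\min\{\eta\hat\sigma\sqrt h/64,\ \frac15\sqrt{\Delta/L}\}$. Use coordinates $(w,v,u)\in\mathbb R\times\mathbb R^N\times\mathbb R$, starting at $0$.

Consider a reference run on the function $-G'w$, where $w$ is a clock of length $10\rho$. Its slope satisfies $G'\le40\rho n/(\eta T)\le L\rho$. The noise is $\pm\hat\sigma e_I$ in the $v$ coordinates, with a fair sign and a uniform index $I$. Call a realization *good* if all $MT$ indices are distinct. For large $N$, this has probability at least $1/2$.

We claim that every output with $r\ge K/2$ is at distance at least $\rho$ from every query, even if the two come from different good realizations. For queries with $r<K/4$, this follows from (9).

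For later queries, note that each coordinate of $v$ is kicked at most once. After the kick, its average over workers changes only through convex combinations of earlier averages. Thus every output has $\|v\|_\infty\le\eta\hat\sigma/M\le\eta\hat\sigma/64$. By (8), a query with $r\ge K/4$ has at least $h$ coordinates of size at least $\eta\hat\sigma/32$. These come from that worker's own recent kicks. The claim follows.

Over all good realizations, assign the value $-G'w$ to every query and to every output with $r\ge K/2$. Assign the gradient $(-G',0,0)$ to the queries and $(-G',0,L\rho/7)$ to these outputs. All the points have $u=0$, so the Taylor remainders in (7) vanish. The gradient condition follows from the claim.

Lemma 4 gives an $L$-smooth function with gap at most $12L\rho^2\le\Delta/2$. On a good realization, the run on this function equals the reference run, by induction on the steps. Hence $\mathcal E\gtrsim L^2\rho^2$. ∎

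The remaining lemmas show that larger learning rates do not help.

**Lemma 6.** If $\eta L\ge56$, then $\mathcal E^*(\eta)\ge L\Delta$.

*Proof.* Consider the noiseless run from $0$ whose gradient at step $k$ is $\sqrt{L\Delta}\,e_k$. The query at step $k+1$ has $k$-th coordinate of size at least $\eta\sqrt{L\Delta}/4$. All earlier queries have $0$ in that coordinate. If we assign the value $0$ to every query, then (7) holds. Lemma 4 gives an instance with gap at most $\Delta/2$. Every output is a query, so $\mathcal E=L\Delta$. ∎

**Lemma 7 (The workers separate).** There is a universal constant $C_0\ge8$ with the following property. If $M\ge2$, $\eta Lh\ge C_0$ and $\sigma^2+\beta L\Delta\ge L\Delta h^2e^{-T/h}$, then $\mathcal E^*(\eta)\gtrsim L\Delta h/T$.

*Proof.* Define $\lambda>0$ by $(1+\eta\lambda)^\tau=A:=(1+\alpha)/\xi$. Since $A\le1+8\alpha$, we have $\lambda\le8/(\eta h)\le\lambda':=8L/C_0$.

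*The reference run.* Use coordinates $(w,v,u)\in\mathbb R\times\mathbb R^N\times\mathbb R$, starting at $(w_0,0,0)$ with $w_0>0$. The oracle is noisy only at the starting point, where the noise is $\pm\varsigma e_I$ as in Lemma 5(c). A realization is *good* if the workers' indices $I_1,\dots,I_M$ are distinct. For large $N$, this has probability at least $1/2$.

In the reference run, worker $m$ follows the gradient of $-\frac\lambda2(w^2+v_{I_m}^2)$. On a good realization, after the first step, worker $m$ has $|v_{I_m}|=P$ and $|v_{I_j}|=Q$ for $j\ne m$. The numbers $w,P,Q$ depend only on time. Each later step multiplies $w$ and $P$ by $1+\eta\lambda$ and leaves $Q$ unchanged.

We claim that just before each merge, $P$ is at its running maximum and $0\le Q\le P/3$. This holds at the first merge, where $Q=0$. If it holds at some merge, the incoming average lies in $[0,P]$. The merged values then satisfy

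$$\xi P\le P'\le P,\qquad P'-Q'=\xi(P-Q)\ge\tfrac23\xi P'\ge P'/6 .$$

Before the next merge the values are $AP'$ and $Q'$. Here $(1+\alpha)P\le AP'\le(1+8\alpha)P$. Also $Q'\le(1-\frac23\xi)P'\le AP'/3$, where the last inequality is equivalent to $(1-\xi)^2\ge0$. This proves the claim, and it shows that $P-Q\ge P/6$ at all times. The same growth bounds hold for $w$.

For $1\le r\le K$, let $P_r$ and $w_r$ be the values just before the merge of round $r$. Put $\rho^2=\Delta/(4L)$, and choose $\varsigma$ and $w_0$ so that $P_K=w_K=\rho$. Then

$$\rho e^{-8\alpha(K-r)}\le P_r,\,w_r\le\rho e^{-\alpha(K-r)/2}.\tag{10}$$

Since $\eta\varsigma\le P_1$, $1/\eta\le Lh$ and $\alpha K=T/h$, we get $\varsigma^2\le L\Delta h^2e^{-T/h}$.

*Interpolation.* Over all good realizations, give each query the value and gradient of its worker's quadratic. Give the outputs of the last $\lceil1/\alpha\rceil$ rounds the value $0$ and the gradient $(0,0,\lambda'\rho)$. We check (7) with $O(\lambda')$ in place of $L/7$.

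- Two queries with the same dominant index lie on the same quadratic. The starting point lies on all of the quadratics.
- Two queries with different dominant indices, of sizes $P\ge\bar P$, have $v$ parts at distance at least $P/6$. The $v$ parts of their gradients and values are $O(\lambda P)$ and $O(\lambda P^2)$. Their $w$ parts lie on a common quadratic.
- Two outputs have equal values, equal gradients and $u=0$.
- An output and a query are at distance $\gtrsim\rho$, as shown next. Their gradients and values are $O(\lambda'\rho)$ and $O(\lambda'\rho^2)$.

By (10), the chosen outputs have $w\ge e^{-16}\rho/4$, while a query with $K-r>50/\alpha$ has $w\le e^{-24}\rho$. Every other query has $P\ge P_{r-1}/4\gtrsim\rho$. The two largest entries of $|v|$ differ by at least $P/6$ at such a query, and they are equal at an output. The distance is therefore at least $P/12$.

For large $C_0$, Lemma 4 gives an $L$-smooth function with gap at most $2L\rho^2=\Delta/2$. Append a coordinate $t$ with objective $\frac L2t^2$, starting at $\sqrt{\Delta/L}$. The total gap is at most $\Delta$, and $\|\nabla F(x_0)\|^2\ge L\Delta$. The noise is therefore admissible.

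On good realizations the run follows the reference run. Hence $\mathcal E\gtrsim(\lambda'\rho)^2/(\alpha K)\asymp L\Delta h/T$. ∎

We turn to the oscillation caused by long delays. For $\kappa\in[19,21]$, define $\theta>1$ by

$$a=\xi\theta^\tau,\qquad b=\alpha\theta^{\tau-s},\qquad a+b-1=\delta:=\frac{\kappa\xi}{\alpha q^2}.$$

Put $\lambda=(\theta-1)/\eta$. On the objective $-\frac\lambda2v^2$, the noiseless algorithm obeys $y_{r+1}=ay_r+by_{r-q}$.

Since $\theta^\tau-1\le\delta/\xi=o(1)$, we have $a=(1+o(1))\xi$. Both $b$ and $1-a=b-\delta$ equal $(1+o(1))\alpha$. Also $\delta=(1+o(1))\eta\lambda\tau_1$, so

$$\lambda=(1+o(1))\frac\kappa{\eta H}.\tag{11}$$

**Lemma 8 (Characteristic roots).** For large $n$ and any $\xi\in(0,1)$, the equation $\zeta^q(\zeta-a)=b$ has three simple roots $\zeta_0,\zeta_1,\bar\zeta_1$ such that $\zeta_0>1$ and

$$q(\zeta_0-1)=o(1),\qquad q(\zeta_1-1)=2\pi\mathrm i+o(1).$$

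All other roots have modulus less than $1$. The number $\gamma=\ln|\zeta_1|$ is continuous in $\kappa$, and

$$\gamma=\frac\xi{\alpha^2q^3}\big(\kappa-2\pi^2+o(1)\big).\tag{12}$$

*Proof.* Put $\zeta=1+t/q$. The equation becomes

$$(1+t/q)^q\Big(1+\frac{t/q-\delta}b\Big)=1 .$$

The left side tends to $e^t$ uniformly on $|t|\le7$. By Rouché's theorem, this disc contains exactly three roots. They are simple, continuous in $\kappa$, and within $o(1)$ of $0$ and $\pm2\pi\mathrm i$.

The identity $|\zeta-a|^2=a|\zeta-1|^2+(1-a)(|\zeta|^2-a)$ shows that every root satisfies

$$b^2\big(1-|\zeta|^{-2q}\big)+(1-a)\big(|\zeta|^2-1\big)=\delta(2b-\delta)-a|\zeta-1|^2 .\tag{13}$$

Here $\delta(2b-\delta)=(2\kappa+o(1))\xi/q^2$. If $|\zeta|\ge1$, the left side is nonnegative, so $|t|^2\le42+o(1)<49$. Such a root is therefore one of the three already found. Since $a+b>1$, there is a real root larger than $1$, and it must be $\zeta_0$.

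At $\zeta_1$ we have $q\gamma=o(1)$. The left side of (13) is then $(2+o(1))\alpha^2q\gamma$. The right side is $2\xi q^{-2}(\kappa-2\pi^2+o(1))$. This gives (12). ∎

The real root $\zeta_0$ describes ordinary escape from a local maximum. The next construction cancels this mode exactly and leaves the oscillating pair.

**Lemma 9 (An oscillating run).** Let $n$ be large and $\xi\in(0,1)$, and let $\kappa$ be such that $\gamma\ge0$. Put

$$\Lambda=2\ln(nH/\xi),\qquad\rho^2=\frac\Delta{10\lambda},\qquad v_0=\rho e^{-\Lambda},\qquad\varphi=\arg\zeta_1 .$$

There is a $(1+o(1))\lambda$-smooth function $F(w,v)$, with gap at most $\Delta$, whose noiseless run satisfies

$$\partial_vF(\mu_r)=\lambda v_0\big[Be^{\gamma r}\cos(r\varphi+\varphi')+\epsilon_r\big]\tag{14}$$

for all $r\ge1$ with $\gamma r\le\Lambda$. Here $B=2+o(1)$ and $\varphi'$ do not depend on $r$. The remainder satisfies $|\epsilon_r|\le3q$ and tends to $0$ as $r\to\infty$. Moreover, $qv_0=o(\rho)$.

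*Proof.* The last claim follows from $H\ge q$.

*The function.* Let $f(v)=-\frac\lambda2v^2$ for $|v|\le3\rho$, continued as a $C^1$ function with second derivative $\lambda$ outside. Its minimum is $-9\lambda\rho^2$. Fix a smooth function $\phi$ supported in the open unit disc, with $\nabla\phi(0)=(0,1)$. Put $\rho'=\xi\eta\lambda\rho$ and

$$F(w,v)=\frac\lambda2(w-\rho)^2+f(v)+\chi\rho'\,\phi\Big(\frac{(w,\,v-v_0)}{\rho'}\Big),\qquad x_0=(0,v_0),$$

where $\chi$ is chosen below.

Every step leaves $w\ge\eta\lambda\rho$, and every merge keeps at least a fraction $\xi$ of $w$. All queries after the first step therefore have $w\ge\rho'$. So the bump acts only at the first step.

From now on, $y_r$ denotes the $v$ coordinate. While the queries stay in $|v|\le3\rho$,

$$y_1=(a+b)v_0-\eta\chi\omega_0\theta^{\tau-1},\qquad y_{r+1}=ay_r+by_{r-q}\quad(r\ge1).$$

Choose $\chi$ so that $y_1=-bv_0\sum_{l=1}^q\zeta_0^{-l}$. Then $\eta|\chi|=O(nv_0/\xi)=o(\rho)$. By (11),

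$$|\chi|/\rho'=O\big(\lambda nH^2e^{-\Lambda}/\xi^2\big)=O(\lambda/n).$$

Hence $F$ is $(1+o(1))\lambda$-smooth, and its gap is at most $(9.5+o(1))\lambda\rho^2\le\Delta$.

*The run.* The linear recursion has generating function

$$\sum_{r\ge0}y_{r+1}z^r=\frac{bv_0\sum_{l=1}^q(z^l-\zeta_0^{-l})}{1-az-bz^{q+1}} .$$

Let $D$ be the denominator. At a zero $z=1/\zeta$ of $D$, we have $-zD'(z)=1+qbz^{q+1}$. If $|z|\ge1$, this has modulus at least $(qb-1)|z|^{q+1}>0$. Together with Lemma 8, this shows that all roots are simple. Partial fractions give

$$y_{r+1}=\sum_\zeta c_\zeta\,\zeta^r,\qquad c_\zeta=\frac{bv_0\sum_{l=1}^q(\zeta^{-l}-\zeta_0^{-l})}{1+qb\,\zeta^{-q-1}} .$$

The coefficient $c_{\zeta_0}$ is zero. Uniformly in $l\le q+1$, we have $\zeta_0^{-l}=1+o(1)$ and $\zeta_1^{-l}=e^{-2\pi\mathrm il/q}+o(1)$. The $q$-th roots of unity sum to zero, so $c_{\zeta_1}=-(1+o(1))v_0$. Each of the other $q-2$ roots has $|\zeta|<1$ and

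$$|c_\zeta|\le\frac{2qb}{qb-1}\,v_0\le3v_0 .$$

It follows that $|y_{r+1}|\le(2+o(1))\rho$ whenever $\gamma r\le\Lambda$. The queries of round $0$ have $v=o(\rho)$. Those of round $r\ge1$ have $v=\theta^iy_r$ or $v=\theta^{i-\tau}y_{r+1}$. By induction, the actual run stays in $|v|\le3\rho$ and follows the linear recursion. Finally, $\partial_vF(\mu_r)=-\lambda\theta^{s-\tau}y_{r+1}$, which gives (14). ∎

**Proof of Theorem 3(b).** Since $19<2\pi^2<21$, Lemma 8 provides $\kappa=2\pi^2+o(1)$ with $\gamma=0$. By (11), the function in Lemma 9 is $L$-smooth for large $n$. Formula (14) then holds for every $r\ge1$. Since $0<\varphi<\pi$,

$$\liminf_{K\to\infty}\mathcal E\ge\tfrac12B^2\lambda^2v_0^2>0 .\qquad∎$$

**Lemma 10.** There is a universal constant $n_0\ge2$ with the following property. If $\xi\ge1/4$, $n>n_0$, $T\ge100hn$ and $\eta LH\ge22$, then

$$\mathcal E^*(\eta)\gtrsim\frac\Delta{\eta H\ln(hn)} .$$

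*Proof.* Here $H\asymp hn^2$ and $\Lambda\asymp\ln(hn)$. If $K<\Lambda\alpha^2q^3/\xi$, then $T\lesssim nH\Lambda$, and Lemma 5(a) gives the claim.

Otherwise, (12) lets us choose $\kappa\in[19,21]$ with $\gamma=\Lambda/K$. By (11), the function in Lemma 9 is $L$-smooth. During the last $\lfloor K/\Lambda\rfloor$ rounds we have $v_0e^{\gamma r}\ge\rho/e$, while $v_0|\epsilon_r|=o(\rho)$.

This window has at least $\lfloor q(n-1)^2\rfloor$ rounds, and $\varphi=(2\pi+o(1))/q$. So the mean of $\cos^2(r\varphi+\varphi')$ over the window is $\frac12+o(1)$. Formula (14) gives

$$\mathcal E\gtrsim\frac{\lambda^2\rho^2}\Lambda\asymp\frac\Delta{\eta H\Lambda}.\qquad∎$$

**Proof of Theorem 2.** If $\eta LT<64n$, Lemma 5(a) gives $\mathcal E^*(\eta)\gtrsim L\Delta$. So assume $\eta LT\ge64n$, in which case $G^2=n\Delta/(5\eta T)$.

(a) Lemma 5(a) and (b) give the first two terms of (3). The third comes from Lemma 5(c) if $M\ge64$. If $M<64$, it comes from Lemma 5(b), because (2) implies $\eta Lh\le1$.

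(b) The upper bound is Corollary 1. For the lower bound, fix $\eta$. It suffices to show that $\mathcal E^*(\eta)\gtrsim\min\{L\Delta,Z\}$ for each of the five terms $Z$ of $\mathcal R$.

Consider first $Z=L\Delta hn^3/T$. In case 1, use Lemma 5(a) if $\eta Lh<C_0$, and Lemma 7 otherwise. In case 2, use Lemma 5(a) if $\eta LH<22$, and Lemma 6 if $\eta L\ge56$. For the remaining learning rates, Lemma 10 and the condition on $T$ give

$$\mathcal E^*(\eta)\gtrsim\frac{L\Delta}{hn^2\ln(hn)}\ge\frac{L\Delta hn^3}T .$$

For the other terms, the inequality of arithmetic and geometric means gives

$$G^2+\frac{\eta L(\sigma^2+\beta G^2)}{nM}\gtrsim\sqrt{\frac{L\Delta\sigma^2}{MT}}+\frac{\beta L\Delta}{MT},$$

$$G^2+\eta^2L^2h(\sigma^2+\beta G^2)\gtrsim\Big(\frac{L\Delta\sigma n\sqrt h}T\Big)^{2/3}+\frac{L\Delta\,n\sqrt{\beta h}}T .$$

By Lemma 5, the first line settles its two terms for every $M$. The second line settles its two terms for $M\ge64$. For $M<64$, those two terms are bounded by a constant times the sum of the other three, since

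$$\Big(\frac{L\Delta\sigma n\sqrt h}T\Big)^{2/3}\le\sqrt{\frac{L\Delta\sigma^2}T}+\frac{L\Delta hn^2}T,\qquad n\sqrt{\beta h}\le\beta+hn^2 .\qquad∎$$

**Proof of Corollary 2.** In this proof, constants may depend on the fixed parameters.

(a) Here $h\asymp1$ and $n\asymp T^p$. For $p\le1/6$, Corollary 1 gives the rate.

Let $p>1/6$, and suppose that some learning rates $\eta=\eta(T)$ achieve $\mathcal E^*(\eta)=O(T^{-1/2})$. Lemma 5(a) forces $\eta\gtrsim n/\sqrt T$. Lemma 5(b) then forces both $\eta\lesssim n/\sqrt T$ and $\eta\lesssim T^{-1/4}$. Hence $n\lesssim T^{1/4}$ and $\eta H\asymp n^3/\sqrt T\to\infty$. Lemma 10 now gives

$$\mathcal E^*(\eta)\gtrsim\frac{\sqrt T}{n^3\ln T}\gtrsim\frac{T^{-1/4}}{\ln T},$$

which is a contradiction.

(b) Here $\xi\ge1/2$, $n\le3/2$ and $h\asymp T^p$. Case 1 of Theorem 2(b) applies for large $T$. The tuned error therefore has order

$$T^{-1/2}+T^{(p-2)/3}+T^{p-1},$$

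which is $O(T^{-1/2})$ exactly when $p\le1/2$. ∎
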